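\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{\bf Bubble Aggregation and Noncausality:\\ An Index of Stochastic Nonlinear Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic nonlinear autoregressive (SNAR) model of Yang, Li and Zhang was put forward as a causal alternative to noncausal autoregressive models of bubbles, and was applied to a stock index. This paper asks what an index looks like when its constituents are SNAR processes. When they have infinite variance, the answer is a noncausal autoregression. Every subsequential limit of the normalized sum of $N$ independent copies is a noncausal AR(1) process with semistable innovations, and none is a SNAR process. The main result determines how many observations are needed to discover that the index is not exactly noncausal. For tail index $\alpha\in(0,2)$, the critical sample size is $N^{\min(2,\,4/\alpha-2)}$, up to logarithmic factors. Below it, if the innovations have an exponential moment, the entire observed path is close in total variation to a stationary noncausal AR(1) path. Above it, a single test, which uses no model parameters, separates the index from all noncausal AR(1) processes.
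\end{abstract}

\section{Introduction}\label{sec:intro}
Asset prices repeatedly rise at an explosive rate and then crash. Two families of stationary models describe this pattern, and they run in opposite directions in time.

In the first family, which goes back to \cite{BW} and \cite{Evans}, a bubble grows out of past shocks and bursts at a random date. In the second, developed by \cite{GZ} and extended by \cite{FZ} and \cite{Fries}, the price depends on future shocks. Its basic member is the noncausal AR(1) process
\begin{equation}\label{eq.nc}
X_t=\rho X_{t+1}+\eta_t=\sum_{j\ge0}\rho^j\eta_{t+j},\qquad |\rho|<1,
\end{equation}
with independent and identically distributed (i.i.d.) innovations $\eta_t$, usually taken to be heavy-tailed. To avoid the difficulties of computing with and interpreting such models, \cite{YLZ} introduced a new member of the first family, the stochastic nonlinear autoregression (SNAR)
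\begin{equation}\label{eq.model}
y_t=s_t\phi|y_{t-1}|+\varepsilon_t,\qquad t\in\mathbb Z.
\end{equation}
Here $\{s_t\}$ and $\{\varepsilon_t\}$ are independent i.i.d.\ sequences, and $s_t$ equals $1$ with probability $p$ and $0$ with probability $q=1-p$. They fitted it to the Hang Seng Index. Their point estimates, $\phi=1.026$ and $p=0.977$, lie in the infinite-variance region $p\phi^2>1$.

An index is a sum of many prices, and these need not crash together. We therefore take $N$ independent stationary copies $\{y_{i,t}\}$ of \eqref{eq.model}, called stocks, and study the \emph{SNAR index}
\begin{equation}\label{eq.index}
X_t=\sum_{i=1}^N y_{i,t}.
\end{equation}
This process is a function of past shocks with finite variance. To which family does it belong, and can an observer of the index tell?

We give three results, all for $p\phi^2>1$. Let $\alpha\in(0,2)$ solve $p\phi^\alpha=1$, and put
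\begin{equation}\label{eq.gamma}
\gamma=\min\Big(2,\ \frac4\alpha-2\Big).
\end{equation}

First, aggregation carries the SNAR model into the noncausal family. As $N\to\infty$, all subsequential limits of the normalized index satisfy \eqref{eq.nc} with $\rho=1/\phi$. They are neither SNAR processes nor causal AR(1) processes.

Second, the two descriptions remain indistinguishable over long samples. Suppose $\varepsilon_t$ has an exponential moment and $n$ is below $N^\gamma$ by a suitable power of $\log N$. Then the total variation distance between $(X_1,\dots,X_n)$ and a stationary noncausal AR(1) path tends to zero. When $p\phi\ge1$, this covers samples almost as long as the square of the number of stocks.

Third, the exponent $\gamma$ is sharp. We construct a test whose size vanishes uniformly over all coefficients and innovation laws in \eqref{eq.nc}, and which rejects the SNAR index with probability tending to one when $n\ge N^\gamma(\log N)^5$.

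Several earlier findings point toward a link between the two families. For the linear version of \eqref{eq.model}, \cite{LS} identify the tail index from $p\phi^\alpha=1$, and \cite{JL} prove that the least squares coefficient converges to $1/\phi$ when $p\phi^2>1$. In the other direction, \cite{Fries} shows that a stable noncausal AR(1) process at a very high level either grows by the factor $1/\rho$, with probability $\rho^\alpha$, or crashes. \cite{GJM} and \cite{Krabbe} show that noncausal processes can solve rational expectations models. These results concern tails, conditional moments or a single statistic. The aggregated models of \cite{GZ} and \cite{Fries} are sums of components that are already noncausal.

Cross-sectional aggregation has a large literature, mostly on long memory; see \cite{Granger} and, for infinite variance, \cite{PSS}. The closest precedent for our first result is \cite{BNP}, who obtain a \emph{causal} stable AR(1) process by aggregating branching processes with heavy-tailed immigration. Their theorems concern finite-dimensional distributions, and partial sums when $N\to\infty$ before $n\to\infty$. Our second and third results let $n$ and $N$ grow together and cover every statistic of the observed path. We know of no earlier threshold of this kind for these models.

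Section \ref{sec:prob} describes the limit of the index. Section \ref{sec:tv} gives the total variation approximation, and Section \ref{sec:test} gives the matching test. Section \ref{sec:con} discusses limitations. The proofs are in the Appendix.

\section{Probabilistic Properties of the SNAR Index}\label{sec:prob}
The parameters and the innovation law are fixed throughout, and satisfy the following conditions. The first is the innovation condition used for estimation by \cite{YLZ}.

\begin{assumption}\label{a1}
The density of $\varepsilon_t$ exists and is positive everywhere, $\E\varepsilon_t=0$, and $\sigma^2=\E\varepsilon_t^2<\infty$.
\end{assumption}
\begin{assumption}\label{a2}
$\phi>1$ and $0<p<1<p\phi^2$.
\end{assumption}

Write $y^-=\max(-y,0)$. Since $y-|y|=-2y^-$, the backward residual of the index is
\begin{equation}\label{eq.eta}
\eta_t:=X_t-\phi^{-1}X_{t+1}
=\sum_{i=1}^N(1-s_{i,t+1})y_{i,t}-\sum_{i=1}^N\big(2s_{i,t+1}y_{i,t}^-+\phi^{-1}\varepsilon_{i,t+1}\big).
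\end{equation}
The first sum is the value of the bubbles that burst just after time $t$. The terms of the second have finite variance, because $y_{i,t}^-\le|\varepsilon_{i,t}|$. Apart from this second sum, the index is thus the discounted value of its future crash losses. That is an identity. What has to be proved is that the losses at different dates become independent.

We use the pure bubble process of \cite{YLZ}, defined by $z_0=\varepsilon_0$ and $z_k=\phi|z_{k-1}|+\varepsilon_k$. The limit $W=\lim_k\phi^{-k}z_k\geq0$ exists almost surely (Lemma \ref{lem.tail}). For $\vartheta\in[0,1]$, define a L\'evy measure on $(0,\infty)$ and its exponent by
\begin{equation*}
\nu_\vartheta(B)=q\sum_{j\in\mathbb Z}p^{j-\vartheta}\,\PP(\phi^{j-\vartheta}W\in B),\qquad
\Psi_\vartheta(u)=\int(e^{\ii ux}-1-\ii u\sin x)\,\nu_\vartheta(dx).
\end{equation*}
Then $\nu_\vartheta(\phi B)=p\,\nu_\vartheta(B)$, so the corresponding law is semistable with index $\alpha$. Let $a=N^{1/\alpha}$ and $c_N=aN\,\E\sin(y_0/a)$.

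\begin{theorem}\label{thm.limit}
Let Assumptions \ref{a1}--\ref{a2} hold, and let $N\to\infty$ along a sequence on which the fractional part of $\log N/\log(1/p)$ tends to $\vartheta$. Then the finite-dimensional distributions of $\{(X_t-c_N)/a\}$ converge to those of the stationary noncausal AR(1) process
\begin{equation*}
Z_t=\phi^{-1}Z_{t+1}+\zeta_t,\qquad
\E e^{\ii u\zeta_t}=\exp\{\Psi_\vartheta(u)-\Psi_\vartheta(u/\phi)\}.
\end{equation*}
The $\zeta_t$ are i.i.d.\ and infinitely divisible with L\'evy measure $q\nu_\vartheta$, and $\E e^{\ii uZ_t}=\exp\Psi_\vartheta(u)$.
\end{theorem}

Subsequences enter for the same reason as in the St.\ Petersburg game \citep{ML}: a bubble is multiplied by a fixed factor a geometric number of times. The limit has left the causal family, in the following sense.

\begin{proposition}\label{prop.not}
There is no representation $Z_1=sf(Z_0)+e$ in which $s\in\{0,1\}$, $e$ and $Z_0$ are independent and $|f(x)|\to\infty$ as $x\to+\infty$. In particular, no translate of $\{Z_t\}$ is a SNAR process or a causal AR(1) process.
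\end{proposition}

\textbf{Remark 1}. The parameters of the noncausal model acquire a causal meaning: $1/\rho=\phi$ is the growth factor of an individual bubble, and $\rho^\alpha=p$ is its survival probability. The rational pricing condition $\rho^{\alpha-1}=1+R$ in \cite{Krabbe}, where $R>0$ is the expected return, becomes the condition $p\phi=1+R$ of \cite{BW}. It forces $\alpha<1$, and hence $\gamma=2$. If instead $p\phi^2<1$, the central limit theorem gives a Gaussian limit for the index, which is time reversible.

\section{Noncausal Approximation of Long Samples}\label{sec:tv}
Theorem \ref{thm.limit} concerns a fixed number of dates, whereas an index usually has more observations than constituents. Let $G_N$ be the marginal law of $\eta_t$ in \eqref{eq.eta}, and define
\begin{equation*}
X_t^*=\sum_{j\ge0}\phi^{-j}\eta^*_{t+j},\qquad \eta_t^*\ \text{i.i.d.\ with law } G_N.
\end{equation*}
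The series converges because $G_N$ has a moment of order $\alpha/2$. Thus $\{X_t^*\}$ is an exact noncausal AR(1) process. Write $\Law$ for the law of a random element and $\TV$ for total variation distance.

\begin{theorem}\label{thm.tv}
Let Assumptions \ref{a1}--\ref{a2} hold, and suppose $\E e^{c_0|\varepsilon_t|}<\infty$ for some $c_0>0$. There is a constant $C$ such that, for all $N\ge3$ and $n\ge1$,
\begin{equation*}
\TV\big\{\Law(X_1,\dots,X_n),\ \Law(X_1^*,\dots,X_n^*)\big\}\le C(\log N)^C\Big(\frac{n}{N^\gamma}\Big)^{1/3}.
\end{equation*}
\end{theorem}

When the bound tends to zero, every estimator, diagnostic and tagging rule behaves on the index asymptotically as it does on $\{X_t^*\}$. In particular, no test of the noncausal model has limiting power above its level.

To see where the exponent comes from, put
\begin{equation}\label{eq.kappa}
\kappa=\max(N^{-1},a^{-1})=a^{-\min(\alpha,1)},\qquad \delta=N\kappa^2=N^{-\gamma/2}.
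\end{equation}
The residual $\eta_t$ depends on the future only through the number of crashes and the second sum in \eqref{eq.eta}. Each of these fluctuates by about $\sqrt N$, and a unit change in either perturbs the law of $\eta_t$ by at most about $\kappa$. Conditioning on them gives a perturbation of size $\sqrt\delta$, and so an approximation only for $n\ll N^{\gamma/2}$. The main step of the proof shows that the entire future of the \emph{index} moves their conditional means by only about $N\kappa$. The perturbation is then of size $\delta$, and the admissible sample length is squared.

\textbf{Remark 2}. Total variation is subadditive over independent components and does not increase under measurable maps. Theorem \ref{thm.tv} therefore persists if the same independent trend or fundamental process is added on both sides. With a Gaussian AR(1) fundamental, the approximating process has the form of the convolution model of \cite{GZ} and \cite{Krabbe}. Likewise, an index made of finitely many independent sectors, each with its own parameters and innovation law, is approximated by a sum of independent noncausal AR(1) processes. The error is at most the sum of the sectoral bounds.

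\section{Model Diagnostic Checking}\label{sec:test}
A different coefficient or innovation law in \eqref{eq.nc} might imitate the index for longer than $\{X_t^*\}$ does. We rule this out by testing the whole noncausal class. Under \eqref{eq.nc}, $X_t-\rho X_{t+1}$ is independent of $X_{t+1}$. As in the tests of serial independence of \cite{Hong}, we measure dependence by empirical characteristic functions. Define
\begin{align*}
\widehat\chi(u,w)&=\frac1{n-1}\sum_{t=1}^{n-1}e^{\ii(uX_t+wX_{t+1})},\\
\widehat K_\rho(u,v)&=\widehat\chi(u,v-\rho u)-\widehat\chi(u,-\rho u)\,\widehat\chi(0,v),\qquad
S_n=\inf_{|\rho|<1}\ \sup_{|u|,|v|\le1}|\widehat K_\rho(u,v)|.
\end{align*}
The noncausal model is rejected on the event
\begin{equation*}
\mathcal R_n=\Big\{\sqrt n\,S_n>(\log n)^2,\quad \max_{1\le t\le n}|X_t|\le e^{(\log n)^2}\Big\}.
\end{equation*}
The second condition makes the size bound uniform over innovation laws.

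\begin{theorem}\label{thm.test}
$\mathrm{(i)}$ As $n\to\infty$, $\PP(\mathcal R_n)\to0$ uniformly over all stationary processes \eqref{eq.nc}.

$\mathrm{(ii)}$ Let $\{X_t\}$ be the SNAR index under Assumptions \ref{a1}--\ref{a2}. If $N\to\infty$ and $n\ge N^\gamma(\log N)^5$, then $\PP(\mathcal R_n)\to1$.
\end{theorem}

Theorems \ref{thm.tv} and \ref{thm.test} together locate the threshold. Under the conditions of Theorem \ref{thm.tv}, take $n=\lfloor N^c\rfloor$ and test the class \eqref{eq.nc} against the SNAR index. The smallest attainable sum of the size and the type II error tends to $1$ if $c<\gamma$, and to $0$ if $c>\gamma$.

\textbf{Remark 3}. The two branches of \eqref{eq.gamma} come from different terms of the expansion \eqref{eq.expand} below. For $\alpha<1$, the test detects that the number of stocks is finite: a stock that has just crashed cannot supply another large crash soon afterwards. This is an effect of order $1/N$. For $\alpha>1$, it detects the ordinary fluctuations of the stocks that are not in a large bubble. Their variance, relative to the squared scale of the index, is of order $N/a^2$.

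\section{Conclusions}\label{sec:con}
The SNAR model and the noncausal AR(1) model can describe the same market at two levels of aggregation. An index of $N$ independent infinite-variance SNAR stocks cannot be told from a noncausal autoregression until about $N^\gamma$ observations are available. A good noncausal fit to an index is therefore not, by itself, evidence that prices anticipate future shocks.

The threshold has been determined only up to logarithmic factors, and the boundary $p\phi^2=1$ is not treated. The constants depend on $(p,\phi)$ and may be large when these are near one, so the theorems give no numerical bound for a particular index. The test is designed to attain the threshold, and we have not studied its finite-sample performance. Finally, independence across stocks is an idealization, and common crash dates would require a different analysis.

\appendix
\section{Technical Proofs}
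The constants $c,C>0$ may change from line to line and do not depend on $N$ or $n$. We take $N$ large. Variables without a stock subscript refer to a single copy of \eqref{eq.model}, and $y$ has its stationary law $\pi$. Conditioning on the time since the last crash gives
\begin{equation}\label{eq.pi}
\pi=\sum_{k\ge0}qp^k\Law(z_k).
\end{equation}
Put $A(u)=\E e^{\ii uy}-1$, $\psi(u)=\log\{1+A(u)\}$ for small $u$, and $\omega(u)=\E\min(1,|uy|)$. Then $|A(u)|\le2\omega(u)$.

\subsection{Preliminaries}
\begin{lemma}\label{lem.tail}
$\mathrm{(i)}$ $\phi^{-k}|z_k|\le\overline W:=\sum_{j\ge0}\phi^{-j}|\varepsilon_j|\in L^2$, and $\phi^{-k}z_k\to W\ge0$ a.s., with $\PP(W>0)>0$.

$\mathrm{(ii)}$ $\PP(|y|>x)\le Cx^{-\alpha}$ for $x>0$, and $\pi(dx)\ge cx^{-1-\alpha}dx$ on $[2,\infty)$.

$\mathrm{(iii)}$ As $u\to0$, each of $\E\min(1,u^2y^2)$, $-\mathrm{Re}\,A(u)$ and $-\mathrm{Re}\,\psi(u)$ is of exact order $|u|^\alpha$. The exact order of $\omega(u)$ is $|u|^\alpha$, $|u|\log(1/|u|)$ or $|u|$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.
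\end{lemma}

\noindent\textit{Proof.} (i) Successive terms of $\phi^{-k}|z_k|$ differ by at most $\phi^{-k}|\varepsilon_k|$. Hence they are bounded by $\overline W$ and converge to a limit $W\ge|\varepsilon_0|-\sum_{j\ge1}\phi^{-j}|\varepsilon_j|$, which is positive with positive probability. By the recursion, $\phi^{-k}z_k$ has the same limit.

(ii) By \eqref{eq.pi}, $\PP(|y|>x)\le\E\sum_kqp^kI(\phi^k\overline W>x)\le x^{-\alpha}\E\overline W^\alpha$. For the lower bound, consider the event
\begin{equation}\label{eq.E}
\mathcal E=\Big\{\sum_{j\ge1}\phi^{-j}|\varepsilon_{1+j}|\le1\Big\}.
\end{equation}
It has positive probability, because the tail of the series is small in mean and finitely many terms can be made arbitrarily small. On $\mathcal E\cap\{z_1\ge1\}$ the path stays nonnegative, so $z_k=\phi^{k-1}(z_1+\sum_{j=1}^{k-1}\phi^{-j}\varepsilon_{1+j})$. The density of $z_1$ is the convolution of those of $\phi|\varepsilon_0|$ and $\varepsilon_1$. Truncating both densities at one gives a continuous positive minorant, so the density of $z_1$ is bounded below on $[1,2\phi+1]$. Since $z_1$ is independent of $(\varepsilon_j)_{j\ge2}$, we get $\Law(z_k)\ge c\phi^{-k}dx$ on $[2\phi^{k-1},2\phi^k]$ for $k\geq1$. Now use \eqref{eq.pi} and $p^k=\phi^{-k\alpha}$.

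(iii) Integrate the bounds in (ii). For $\psi$, use $\psi(u)=A(u)+O(\omega(u)^2)$ and $\omega(u)^2=o(|u|^\alpha)$. \hfill$\square$

\medskip
For one stock, write
\begin{equation*}
\xi=y_0-y_1/\phi=(1-s_1)y_0+d,\qquad d=-2s_1y_0^--\varepsilon_1/\phi,
\end{equation*}
so that $|d|\le2|\varepsilon_0|+|\varepsilon_1|$. Let $\mathcal H$ be generated by $s_1y_0$ and $(s_t,\varepsilon_t)_{t\ge1}$. Then $d,y_1,y_2,\dots$ are $\mathcal H$-measurable. On $\{s_1=0\}$, the conditional law of $y_0$ given $\mathcal H$ is $\pi$. Therefore
\begin{equation}\label{eq.cond}
\E(e^{\ii u\xi}\mid\mathcal H)=e^{\ii ud}\{1+(1-s_1)A(u)\}.
\end{equation}

\subsection{Proof of Theorem \ref{thm.limit}}
Write $N=p^{-k-\vartheta_N}$ with $k$ an integer and $\vartheta_N\in[0,1)$, so that $a=\phi^{k+\vartheta_N}$. Fix $u$ and let $F(x)=e^{\ii ux}-1-\ii u\sin x$. By \eqref{eq.pi},
\begin{equation*}
N\,\E F(y/a)=q\sum_{j\ge-k}p^{j-\vartheta_N}\,\E F\big(\phi^{j-\vartheta_N}\phi^{-k-j}z_{k+j}\big).
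\end{equation*}
The $j$th term is dominated by $Cp^j\E\min(1,\phi^{2j}\overline W^2)$, which is summable over $\mathbb Z$ because $p<1<p\phi^2$. The same bound shows that $\nu_\vartheta$ is a L\'evy measure. By dominated convergence, the sum tends to $\Psi_\vartheta(u)$. Since $N|A(u/a)|^2\to0$, the characteristic function of $(X_t-c_N)/a$ tends to $\exp\Psi_\vartheta(u)$.

Let $Y=a^{-1}\sum_{t=1}^lv_ty_t$ with $l$ and the $v_t$ fixed. By \eqref{eq.cond}, the Cauchy--Schwarz inequality and Lemma \ref{lem.tail}(iii),
\begin{align*}
\big|\E e^{\ii u\xi/a+\ii Y}-\E e^{\ii u\xi/a}\,\E e^{\ii Y}\big|
&\le\big\|\E(e^{\ii u\xi/a}\mid\mathcal H)-1\big\|_2\,\|e^{\ii Y}-1\|_2\\
&\le C\omega(1/a)N^{-1/2}=o(1/N).
\end{align*}
Taking $N$th powers shows that the joint characteristic function of $\eta_0/a$ and $(X_1,\dots,X_l)/a$ factorizes up to $o(1)$. Apply this first to $X_0=\eta_0+X_1/\phi$. It shows that the characteristic function of $\{\eta_0-(1-\phi^{-1})c_N\}/a$ tends to $\exp\{\Psi_\vartheta(u)-\Psi_\vartheta(u/\phi)\}$. This exponent has L\'evy measure $\nu_\vartheta-p\nu_\vartheta=q\nu_\vartheta$.

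Induction on $l$ and stationarity now give joint convergence to a stationary process with $Z_t=\phi^{-1}Z_{t+1}+\zeta_t$, in which $\zeta_t$ is independent of $(Z_v)_{v>t}$. Iterating yields $Z_t=\sum_{j\geq0}\phi^{-j}\zeta_{t+j}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm.tv}}
Let $\ell=\log N$. We write $x\lesssim x'$, or $x=\widetilde O(x')$, if $|x|\le C\ell^Cx'$. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$. For finite measures let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H^2$ is jointly convex, is at most the $L^1$ distance, and does not increase under Markov kernels. For probability measures it is subadditive over products, and $\TV\le H$.

Set $a_1=(N/\ell^4)^{1/\alpha}$ and $b=a_1/\ell^2$. Let $g(x)=b^{-1}e^{-x/b}(1+e^{-x/b})^{-2}$ be the logistic density with scale $b$. It satisfies
\begin{equation}\label{eq.g}
|g'|\le g/b,\qquad |g''|\le g/b^2,\qquad H\{g,g(\cdot-v)\}\le|v|/(2b).
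\end{equation}
Let $\Gamma$ be the law with density $g(\cdot-3a_1/2)$ conditioned on $[a_1,2a_1]$. The conditioning has a negligible effect in total variation. If $U\sim\Gamma$, then $\phi^{-j}U$ has density at most $C\phi^j/b$. Lemma \ref{lem.tail}(ii) therefore gives a constant $c_1>0$ with
\begin{equation}\label{eq.minor}
\pi\ge c_1p^{-j}\frac{\ell^2}{N}\,\Law(\phi^{-j}U)\qquad\text{whenever } j\ge0\text{ and }2\phi^j\le a_1.
\end{equation}

Let $\bX=(X_t)_{t\ge1}$, and let $\bX^\circ$ be the same sequence with stock 1 left out. We first use \eqref{eq.minor}, in the manner of the splitting technique of \cite{Nummelin}, to show that the law of $\bX^\circ$ is insensitive to small shifts.

\begin{lemma}\label{lem.shift}
Let $\mathbf w$ be a deterministic sequence with $w_t=0$ for $t>k$, where $2\phi^k\le a_1$. Then
$H\{\Law(\bX^\circ),\Law(\bX^\circ+\mathbf w)\}\le\|\mathbf w\|_2/b+\epsilon_N$,
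where $\epsilon_N$ is negligible and does not depend on $\mathbf w$ or $k$.
\end{lemma}

\noindent\textit{Proof.} For each stock, first generate $(s_t,\varepsilon_t)_{t\ge2}$, and let $\tau=\min\{t\ge1:s_{t+1}=0\}$. The value $y_1\sim\pi$ is independent of these variables. If $\tau=t\le k$ and the event \eqref{eq.E} occurs, \emph{mark} the stock with probability $c_1p^{1-t}\ell^2/N$. For a marked stock set $y_1=\phi^{1-t}U$, with a fresh $U\sim\Gamma$. By \eqref{eq.minor}, $y_1$ can be drawn for unmarked stocks so that its conditional law given $(s_t,\varepsilon_t)_{t\ge2}$ remains $\pi$.

A marked stock with $\tau=t$ starts from $y_1\ge2$ and stays positive through time $t$. Its value at any time $v\geq1$ is therefore $\phi^{v-t}U\,I(v\le t)$ plus a term not involving $U$.

Since $\PP(\tau=t)=qp^{t-1}$, each stock is marked with $\tau=t$ with probability $c\ell^2/N$. As $k=O(\ell)$, outside an event of negligible probability there is such a stock among $2,\dots,N$ for every $t\le k$. Select the first one for each $t$, and condition on everything except their variables $U_1,\dots,U_k$. These are i.i.d.\ with law $\Gamma$, and
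\begin{equation*}
X_v^\circ=\text{constant}_v+\sum_{t=v}^k\phi^{v-t}U_t,\qquad v\ge1.
\end{equation*}
Adding $\mathbf w$ to $\bX^\circ$ amounts to adding $w_t-w_{t+1}/\phi$ to each $U_t$. This vector of shifts has norm at most $2\|\mathbf w\|_2$. Replace $\Gamma$ by the unconditioned logistic law, and apply \eqref{eq.g}, subadditivity and convexity. \hfill$\square$

\medskip
The next lemma says that the future of the index carries very little information about one stock. It is proved by resampling that stock, as in \cite{ES}.

\begin{lemma}\label{lem.one}
Let $h=h(y_{1,0},s_{1,1},\varepsilon_{1,1})$ satisfy $|h|\le1$ and $\E h=0$. Then $\|\E(h\mid\bX)\|_2\lesssim\kappa$, uniformly in $h$.
\end{lemma}

\noindent\textit{Proof.} Write $\E(h\mid\bX)=F(\bX)$ with $|F|\le1$. For each stock draw an independent $y'_{i,1}\sim\pi$, and run it forward with the same $(s_{i,t},\varepsilon_{i,t})_{t\ge2}$. The two paths agree after time $\tau_i$, and $|y_{i,t}-y'_{i,t}|\le\phi^{t-1}|y_{i,1}-y'_{i,1}|$. Define the i.i.d.\ variables
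\begin{equation*}
D_i=\min\big\{1,\ \phi^{\tau_i}(2+|y_{i,1}|+|y'_{i,1}|)/b\big\}.
\end{equation*}
Let $\alpha_1=\min(\alpha,1)$. For $\phi^k\le b$, Lemma \ref{lem.tail}(iii) gives $\E(D_1\mid\tau_1=k)\le C\ell(\phi^k/b)^{\alpha_1}$. Since $p\phi^{\alpha_1}\le1$ and $\PP(\phi^{\tau_1}>b)\le Cb^{-\alpha}$,
\begin{equation}\label{eq.D}
\E D_1\le C\ell^2b^{-\alpha_1}\lesssim\kappa.
\end{equation}

Let $\bX'$ be the index with stock 1 replaced by its resampled path. It is independent of $h$, so
\begin{equation*}
\E F(\bX)^2=\E[hF(\bX)]=\E[h\{F(\bX)-F(\bX')\}].
\end{equation*}
Condition on all variables of stock 1, including $y'_{1,1}$. The conditional laws $P$ and $Q$ of $\bX$ and $\bX'$ satisfy $H(P,Q)\le CD_1+\epsilon_N$. This follows from Lemma \ref{lem.shift} with $k=\tau_1$ if $D_1<1$, and is trivial if $D_1=1$. Moreover,
\begin{equation*}
\Big|\int F\,d(P-Q)\Big|\le H(P,Q)\Big\{2\int F^2\,d(P+Q)\Big\}^{1/2}.
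\end{equation*}
Take expectations, and use the Cauchy--Schwarz inequality and the symmetry between $y_{1,1}$ and $y'_{1,1}$. This gives
\begin{equation}\label{eq.self}
\E F(\bX)^2\le C(\E D_1)^{1/2}\big\{\E[D_1F(\bX)^2]\big\}^{1/2}+2\epsilon_N.
\end{equation}

Because $\bX$ is symmetric in the stocks, $\E[D_1F(\bX)^2]=\E[\overline DF(\bX)^2]$, where $\overline D=N^{-1}\sum_iD_i$. From $\E e^{D_1}\le e^{2\E D_1}$ we get $\PP(\overline D>2\E D_1+\ell^2/N)\le e^{-\ell^2}$. By \eqref{eq.D} and $\kappa\ge1/N$, it follows that $\E[D_1F(\bX)^2]\lesssim\kappa\,\E F(\bX)^2+e^{-\ell^2}$. Substitution in \eqref{eq.self} gives $\|F(\bX)\|_2^2\lesssim\kappa\|F(\bX)\|_2$ up to a negligible term, which proves the lemma. \hfill$\square$

\medskip
Define the random vector
\begin{equation*}
\Theta=\Big(\sum_{i=1}^N(1-s_{i,1})-\lfloor qN\rfloor,\ \ \sum_{i=1}^N(d_i-\E d)\Big).
\end{equation*}
For $\theta=(\theta_1,\theta_2)$, let $\Pi_\theta$ be the convolution power $\pi^{*(\lfloor qN\rfloor+\theta_1)}$ translated by $N\E d+\theta_2$. Given the $\sigma$-fields $\mathcal H$ of all the stocks, $\eta_0$ has law $\Pi_\Theta$. Hence
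\begin{equation}\label{eq.mix}
\Law(\eta_0\mid\bX)=\E(\Pi_\Theta\mid\bX).
\end{equation}
Apply Lemma \ref{lem.one} to the centered versions of $s_{1,1}$ and of $d_1I(|d_1|\le\ell^2)/(2\ell^2)$. By the exponential moment condition, the discarded part of $d_1$ is negligible in $L^2$. Summing over the stocks, and noting that the rounding contributes at most $1\le N\kappa$, we obtain
\begin{equation}\label{eq.mean}
\|\E(\Theta\mid\bX)\|_2\lesssim N\kappa.
\end{equation}
Let $r=\lceil\sqrt N\ell\rceil$ and $\mathcal B=\{\theta\in\mathbb Z\times\mathbb R:|\theta_1|,|\theta_2|\le r\}$. By Bernstein's inequality, $\PP(\Theta\notin\mathcal B)$ is negligible. Note that $r^2\kappa^2\lesssim\delta$, and that $\delta$ is a negative power of $N$.

\begin{lemma}\label{lem.second}
Uniformly over probability measures $\Lambda$ on $\mathcal B$, with mean $\overline\theta$,
\begin{equation*}
H\Big(\int\Pi_\theta\,\Lambda(d\theta),\ \Pi_0\Big)\lesssim\kappa|\overline\theta|+\delta.
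\end{equation*}
\end{lemma}

\noindent\textit{Proof.} Let $m_0=\lfloor qN/2\rfloor$ and $m=\lfloor qN\rfloor-m_0$. By \eqref{eq.minor} with $j=0$, at least one of $m_0$ draws from $\pi$ comes from the component $\Gamma$, except with negligible probability. So there is a probability measure $\pi'$ such that
\begin{equation}\label{eq.smooth}
\TV(\pi^{*m_0},\,g*\pi')\ \text{is negligible}.
\end{equation}
Among the other $m+\theta_1$ draws, call a draw \emph{large} if its modulus exceeds $b$, and \emph{small} otherwise. The probability $\lambda$ of a large draw satisfies $N\lambda\asymp\ell^{4+2\alpha}$. The number $k$ of large draws is thus at most $k_0=\lceil3N\lambda\rceil\le r$, except with negligible probability.

Let $V$ be a small draw. Define the operators $\mathsf T_vf=f(\cdot-v)$ and $\mathsf M=\E\mathsf T_V$. On $\{0,\dots,k_0\}\times\mathbb R$ consider the subprobability density
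\begin{equation*}
f_\theta(k,x)=\binom{m+\theta_1}{k}\lambda^k(1-\lambda)^{m+\theta_1-k}\ \big(\mathsf T_{\theta_2}\mathsf M^{2r+\theta_1-k}g\big)(x).
\end{equation*}
Given $(k,x)$, add to $x+N\E d$ one draw from $\pi'$, $k$ large draws and $m-2r$ small draws, all independent. This Markov kernel does not depend on $\theta$. It maps $f_\theta$ to $\Pi_\theta$ up to a negligible $L^1$ error, uniformly on $\mathcal B$. It therefore suffices to prove that, uniformly in $(k,x)$ and $\theta\in\mathcal B$,
\begin{equation}\label{eq.ratio}
\frac{f_\theta(k,x)}{f_0(k,x)}=1+\langle L(k,x),\theta\rangle+\widetilde O(\delta),\qquad |L(k,x)|\lesssim\kappa.
\end{equation}
Indeed, one then integrates against $\Lambda$ and uses $|\sqrt{1+z}-1|\le|z|$. Since $r^2\kappa^2\lesssim\delta$, it is enough to check the form \eqref{eq.ratio} for each of the two factors of $f_\theta$.

For the binomial factor, the logarithm of the ratio is
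\begin{equation*}
\theta_1\log(1-\lambda)+\sum_{l=0}^{k-1}\log\Big(1+\frac{\theta_1}{m-l}\Big)=L_1(k)\theta_1+O(k_0r^2/N^2),
\end{equation*}
where $|L_1(k)|\le Ck_0/N\lesssim\kappa$. Exponentiation gives the required form.

For the second factor, use the norm $\|f\|_g=\sup|f|/g$. By \eqref{eq.g}, $\mathsf T_v$ has operator norm at most $e^{|v|/b}$. For $|v|,|w|\le b$, Taylor's formula gives
\begin{gather*}
\|(\mathsf T_v-1)g\|_g\le C|v|/b,\qquad \|(\mathsf T_v-1)g+vg'\|_g\le Cv^2/b^2,\\
\|(\mathsf T_v-1)(\mathsf T_w-1)g\|_g\le C|vw|/b^2.
\end{gather*}
Put $\beta=\E|V|/b\le2\omega(1/b)\lesssim\kappa$. For $0\le j\le3r$, the norm of $\mathsf M^j$ is at most $(1+2\beta)^{3r}\le2$. From the identity
\begin{equation*}
\mathsf M^j=1+j(\mathsf M-1)+\sum_{l=0}^{j-2}(j-1-l)\mathsf M^l(\mathsf M-1)^2
\end{equation*}
we obtain, for $|v|\le r$,
\begin{equation*}
\big\|\mathsf T_v\mathsf M^jg-g+vg'-j(\mathsf M-1)g\big\|_g\le C(j\beta+|v|/b)^2\lesssim\delta.
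\end{equation*}
Here $\|g'\|_g\lesssim\kappa$ and $\|(\mathsf M-1)g\|_g\lesssim\kappa$. Take $v=\theta_2$ and $j=2r+\theta_1-k$, and divide by the value at $\theta=0$, which is $g(x)\{1+o(1)\}$ uniformly. This proves \eqref{eq.ratio}. \hfill$\square$

\medskip
To pass from one date to a path, we use a weak form of an inequality of \cite{KLS}. A proof is included.

\begin{lemma}\label{lem.chain}
Let $P,Q$ be laws on $\mathbb R^k$, and let $P_t,Q_t$ be the conditional laws of coordinate $t$ given the earlier ones. Put $h_t=H^2(P_t,Q_t)/2$. If $\E_P\sum_th_t\le\epsilon$, then $\TV(P,Q)\le3\epsilon^{1/3}$.
\end{lemma}

\noindent\textit{Proof.} We may assume $0<\epsilon<1$. Let $\widetilde P$ use the kernel $P_t$ if $h_1+\dots+h_t\le\epsilon^{2/3}$, and $Q_t$ otherwise. By Markov's inequality, $\TV(P,\widetilde P)\le\epsilon^{1/3}$. The quantities $\widetilde h_t=H^2(\widetilde P_t,Q_t)/2$ sum to at most $\epsilon^{2/3}$ on every path. Now $\int(d\widetilde P\,dQ)^{1/2}$ is the expectation of $\prod_t(1-\widetilde h_t)$ under the law with kernels $(d\widetilde P_t\,dQ_t)^{1/2}/(1-\widetilde h_t)$. It is thus at least $1-\epsilon^{2/3}$, and so $\TV(\widetilde P,Q)\le\sqrt2\,\epsilon^{1/3}$. \hfill$\square$

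\medskip
We can now finish the proof of the theorem. Replacing $\Theta$ by $\Theta I(\Theta\in\mathcal B)$ has a negligible effect on \eqref{eq.mean}, and on \eqref{eq.mix} in mean $L^1$ distance. Lemma \ref{lem.second}, applied to the conditional law of this vector given $\bX$, yields
\begin{equation*}
\E H^2\{\Law(\eta_0\mid\bX),\Pi_0\}\lesssim\kappa^2(N\kappa)^2+\delta^2=2\delta^2.
\end{equation*}
By convexity, this bound also holds with conditioning on $X_1,\dots,X_k$ only, or with no conditioning. The triangle inequality then gives
\begin{equation}\label{eq.step}
\sup_{k\ge1}\E H^2\{\Law(\eta_0\mid X_1,\dots,X_k),G_N\}\lesssim\delta^2=N^{-\gamma}.
\end{equation}

Let $n'=n+\lceil\ell^2\rceil$. Take $\widetilde X_{n'}$ with the law of $X_{n'}$, independent of $\{\eta_t^*\}$, and set $\widetilde X_t=\phi^{-1}\widetilde X_{t+1}+\eta_t^*$ for $t<n'$. Apply Lemma \ref{lem.chain} to $(X_{n'},\eta_{n'-1},\dots,\eta_1)$ and $(\widetilde X_{n'},\eta^*_{n'-1},\dots,\eta^*_1)$. By \eqref{eq.step} and stationarity,
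\begin{equation*}
\TV\{\Law(X_1,\dots,X_n),\Law(\widetilde X_1,\dots,\widetilde X_n)\}\lesssim(n/N^\gamma)^{1/3}.
\end{equation*}

It remains to compare $\widetilde X$ with $X^*$. Their first $n$ values are generated from the values at time $n$ by the same kernel, so it is enough to compare $\widetilde X_n$ and $X_n^*$. Both contain the summand $\eta_n^*$, which is independent of $(\widetilde X_{n+1},X^*_{n+1})$. By \eqref{eq.smooth}, its law is within negligible distance of a convolution with $g$. So, by \eqref{eq.g}, the distance between the laws of $\widetilde X_n$ and $X_n^*$ is at most a negligible term plus
\begin{equation*}
\E\min\big(1,\ \phi^{n-n'}|\widetilde X_{n'}-X^*_{n'}|/b\big).
\end{equation*}
This is negligible too, because both variables have absolute moments of order $\alpha/2$ bounded by $CN$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm.test}}
Let $\chi$ be the characteristic function of $(X_0,X_1)$ for the SNAR index, and define $K_\rho$ from $\chi$ as $\widehat K_\rho$ is defined from $\widehat\chi$.

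\begin{lemma}\label{lem.sep}
For large $N$, $\ \inf_{|\rho|<1}\sup_{|u|,|v|\le3/a}|K_\rho(u,v)|\ge c\delta$.
\end{lemma}

\noindent\textit{Proof.} Write $\omega=\omega(1/a)$. By Lemma \ref{lem.tail}, $\omega\ge c\kappa$ and $\omega^2=o(a^{-\alpha})$. For one stock, define
\begin{equation*}
\Delta_\rho(u,v)=\log\E e^{\ii u(y_0-\rho y_1)+\ii vy_1}-\log\E e^{\ii u(y_0-\rho y_1)}-\psi(v).
\end{equation*}

\emph{Step 1: the case $\rho=1/\phi$.} Let $u=\pm1/a$ and $\Delta(v)=\Delta_{1/\phi}(u,v)$. All estimates in this step are uniform in $|v|\le2/a$. By \eqref{eq.cond},
\begin{equation*}
\E(e^{\ii u\xi}\mid\mathcal H)=1+\ii ud+(1-s_1)A(u)+O\{\omega^2(1+d^2)\}.
\end{equation*}
Multiply by $e^{\ii vy_1}-1-A(v)$ and take expectations. The remainder contributes $o(\omega^2)$ by dominated convergence. For the other terms we use $\E d=-2p\E y^-$ and
\begin{align*}
\E[(1-s_1)(e^{\ii vy_1}-1)]&=q(\E e^{\ii v\varepsilon_1}-1)=O(v^2),\\
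\E[\varepsilon_1(e^{\ii vy_1}-1)]&=\E[\varepsilon_1e^{\ii v\varepsilon_1}]\,\E e^{\ii vs_1\phi|y_0|}=\ii v\sigma^2+o(v),\\
\E[s_1y_0^-(e^{\ii vy_1}-1)]&=p\,\E[y_0^-(e^{\ii v(\phi y_0^-+\varepsilon_1)}-1)]=\ii vp\phi\,\E(y^-)^2+o(v).
\end{align*}
The resulting covariance is $O(\omega^2)$, and both marginal characteristic functions tend to one. Passing to logarithms gives
\begin{equation}\label{eq.expand}
\Delta(v)=uv\Big\{\frac{\sigma^2}{\phi}+2p\phi\,\E(y^-)^2\Big\}+2\ii p\,uA(v)\,\E y^--qA(u)A(v)+o(\omega^2).
\end{equation}

If $\alpha<1$, then $1/a=o(\omega)$, so $\Delta(v)=-qA(u)A(v)+o(\omega^2)$, where $|A(v)|\asymp|v|^\alpha$.

If $\alpha\ge1$, put $\mu_N=\E[yI(|y|\le a)]$. Then $A(v)=\ii v\mu_N+O(a^{-\alpha})$ and $a^{-\alpha}=o(\omega)$. Hence
\begin{equation}\label{eq.lin}
\Delta(v)=B_Nuv+o(\omega^2),\qquad B_N=\frac{\sigma^2}{\phi}+2p\phi\,\E(y^-)^2-2p\mu_N\E y^-+q\mu_N^2.
\end{equation}
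For $\alpha=1$, Lemma \ref{lem.tail}(ii) and $\E y^-<\infty$ give $\mu_N\asymp\log a$. For $\alpha>1$, $\mu_N$ tends to $\mu=\E y$, which satisfies $\mu=p\phi(\mu+2\E y^-)$ by stationarity. In that case
\begin{equation*}
B_N\to\sigma^2/\phi+2p\phi\,\E(y^-)^2+(1-1/\phi)\mu^2>0.
\end{equation*}
Thus $B_Na^{-2}\asymp\omega^2$ whenever $\alpha\geq1$. For every $\alpha\in(0,2)$ we conclude that
\begin{equation}\label{eq.three}
\Delta(v)=O(\omega^2),\qquad \Delta(v_N)=o(\omega^2)\ \text{ if }av_N\to0,\qquad |\Delta(1/a)|\ge c\omega^2.
\end{equation}

\emph{Step 2: no choice of $\rho$ cancels this dependence.} Suppose that, along a subsequence and for some $\rho=\rho_N$, we have $K_\rho=o(\delta)$ uniformly on $|u|,|v|\le3/a$. Note that
\begin{equation*}
K_\rho(u,v)=\chi(u,-\rho u)\chi(0,v)\{e^{N\Delta_\rho(u,v)}-1\}.
\end{equation*}
The first two factors are bounded away from zero, because their one-stock versions have real part at least $1-C/N$. Also $\Delta_\rho$ is continuous and vanishes at the origin. It follows that $\Delta_\rho=o(\delta/N)=o(\omega^2)$ uniformly on the same square.

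Choose the sign of $u=\pm1/a$ so that $h=(\rho-1/\phi)u\in[0,2/a]$. Since $u(y_0-\rho y_1)+(v+h)y_1=u\xi+vy_1$, expanding $\Delta_\rho(u,v+h)-\Delta_\rho(u,h)$ gives
\begin{equation}\label{eq.fe}
\psi(v+h)-\psi(v)-\psi(h)=\Delta(v)+o(\omega^2),
\end{equation}
uniformly in $-2/a\le v\le1/a$. At $v=-h$ the left side is $-2\,\mathrm{Re}\,\psi(h)\asymp h^\alpha$. By the first part of \eqref{eq.three}, $h^\alpha=O(\omega^2)=o(a^{-\alpha})$, so $ah\to0$. The second part then gives $h^\alpha=o(\omega^2)$.

If $\alpha<1$, the left side of \eqref{eq.fe} is $O(\omega(h))=O(h^\alpha)=o(\omega^2)$. At $v=1/a$ this contradicts \eqref{eq.three}. The same contradiction arises for any $\alpha$ if $h=0$ infinitely often.

Finally let $\alpha\ge1$ and $h>0$. Fix $x\in(0,1]$ and put $k_x=\lfloor x/(ah)\rfloor$, so that $k_x\to\infty$ and $k_xh\sim x/a$. Sum the real part of \eqref{eq.fe} over $v=0,h,\dots,(k_x-1)h$. Using \eqref{eq.lin} and $\mathrm{Re}\,\psi(h)=o(\omega^2)$, we find
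\begin{equation*}
|\mathrm{Re}\,\psi(k_xh)|=\frac{B_Nh}{2a}k_x(k_x-1)+o(k_x\omega^2)=\{x^2+o(1)\}\frac{B_N}{2a^3h}.
\end{equation*}
Thus $\mathrm{Re}\,\psi(k_xh)/\mathrm{Re}\,\psi(k_1h)\to x^2$. By Lemma \ref{lem.tail}(iii), this limit is at least $cx^\alpha$, with $c$ not depending on $x$. Since $\alpha<2$, that is impossible for small $x$. \hfill$\square$

\medskip
We now prove the theorem. On the event $\max_t|X_t|\le e^{(\log n)^2}$, the function $\widehat\chi$ is Lipschitz with constant $Ce^{(\log n)^2}$. At a cost of $O(e^{-(\log n)^2})$, suprema over a fixed square may therefore be taken over a grid of mesh $e^{-2(\log n)^2}$. Such a grid has $O(e^{4(\log n)^2})$ points.

(i) Take $\rho$ to be the true coefficient, and put $J_t=e^{\ii u\eta_t}-\E e^{\ii u\eta_t}$. Then
\begin{equation*}
\widehat K_\rho(u,v)=\frac1{n-1}\sum_{t=1}^{n-1}J_te^{\ii vX_{t+1}}-\frac{\widehat\chi(0,v)}{n-1}\sum_{t=1}^{n-1}J_t.
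\end{equation*}
Both sums are martingales in reversed time, with increments bounded by $2$. Azuma's inequality gives
\begin{equation*}
\PP\big\{\sqrt n\,|\widehat K_\rho(u,v)|>(\log n)^2/2\big\}\le Ce^{-c(\log n)^4},
\end{equation*}
with absolute constants. A union bound over the grid proves (i).

(ii) Here $\log N=O(\log n)$ and $\E|X_t|^{\alpha/2}\le CN$. Consequently the bound on $\max_t|X_t|$ holds with probability tending to one, and $\chi$ varies by $o(1/n)$ over a grid cell.

Choose $k=\lceil C\log n\rceil$ with $nNp^k\to0$. Let $X_t^{(k)}$ be the value obtained at time $t$ by restarting every stock from zero at time $t-k$. It equals $X_t$ except with probability at most $Np^k$. With probability tending to one, the two samples therefore coincide, and their bivariate characteristic functions differ by $o(1/n)$. The pairs $(X_t^{(k)},X_{t+1}^{(k)})$ split into $k+1$ i.i.d.\ subsequences. By Hoeffding's inequality, at each grid point their empirical characteristic function deviates from its mean by more than $(\log n)^{7/4}/\sqrt n$ with probability at most $Cke^{-c(\log n)^{5/2}}$. A union bound gives
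\begin{equation*}
\sup_{|u|,|w|\le2}|\widehat\chi(u,w)-\chi(u,w)|=o_p\{(\log n)^2/\sqrt n\}.
\end{equation*}
By Lemma \ref{lem.sep}, $S_n\ge c\delta-o_p\{(\log n)^2/\sqrt n\}$. Since $n\ge\delta^{-2}(\log N)^5$ implies $(\log n)^2/\sqrt n=o(\delta)$, we obtain $\PP(\mathcal R_n)\to1$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop.not}}
The measure $\nu_\vartheta$ is nonzero by Lemma \ref{lem.tail}(i), and its scaling property gives $\nu_\vartheta(x,\infty)\asymp x^{-\alpha}$. Hence $\PP(Z_0>x)$ and $\PP(\zeta_0>x)$ are both of exact order $x^{-\alpha}$ as $x\to\infty$. The lower bounds come from a single jump of the compound Poisson part. The upper bounds follow from $|\mathrm{Re}\,\Psi_\vartheta(u)|\le C|u|^\alpha$, by symmetrization and the truncation inequality.

By the pigeonhole principle, there are $x_j\in[j^2,2j^2]$ with $\PP(|\zeta_0-x_j|\le j)=o(x_j^{-\alpha})$. Pass to a subsequence on which $\PP(\zeta_0>x_j)/\PP(Z_0>x_j)\to c'>0$. Since $Z_0=Z_1/\phi+\zeta_0$ with independent summands, every bounded Borel set $B$ satisfies
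\begin{equation*}
\PP(Z_1\in B\mid Z_0>x_j)\to c'\,\PP(Z_1\in B).
\end{equation*}
If the stated representation held, the same limit would equal $\PP(s=0)\PP(e\in B)$, because $|f(x)|\to\infty$. Thus $e$ would have the law of $Z_1$. The characteristic function of $Z_1$ never vanishes, so $sf(Z_0)=0$ a.s., and $Z_1=e$ would be independent of $Z_0$. The characteristic function of $\zeta_0=Z_0-Z_1/\phi$ would then be $\exp\{\Psi_\vartheta(u)+\Psi_\vartheta(-u/\phi)\}$. Comparison with Theorem \ref{thm.limit} forces $\mathrm{Re}\,\Psi_\vartheta\equiv0$, which contradicts $\nu_\vartheta\ne0$. \hfill$\square$

\end{document}
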